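# Information-Theoretic Cost of Accuracy in Stochastic Convex Optimization with ℓp Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information an accurate learner must retain about its training data in stochastic convex optimization. Consider Lipschitz losses in the $\ell_p$ geometry of $\mathbb R^d$, $1<p<\infty$, and let $N$ be the sample complexity of the target accuracy. We show that, with $n$ samples, the smallest achievable mutual information between data and model is of order $dN/n$. The smallest conditional mutual information is of order $N\min\{1,d/n\}$. Both results hold in every dimension, with constants that depend only on $p$. We first construct a lossy compression scheme for gradients and bound its rate and its distortion in empirical risk. We then pass to the population risk, and prove matching lower bounds with linear losses. The resulting learner is also differentially private. It attains the excess risk that Voitovych et al. (2025) conjectured to be optimal for private convex optimization with $p>2$.

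## 1. Introduction

A model that reveals little about its training data generalizes well. This can be made precise using either the mutual information between the data and the model (Xu & Raginsky, 2017) or the conditional mutual information, abbreviated CMI (Steinke & Zakynthinou, 2020). It is natural to ask how small these quantities can be when the model must also be accurate.

Stochastic convex optimization (SCO) is the main test case for this question. Euclidean SCO can be solved with a number of samples independent of the dimension. Yet Livni (2023) showed that the mutual information of an accurate learner must grow with the dimension, and Attias et al. (2024) showed that its CMI is large in sufficiently high dimension. These results leave open the joint dependence on dimension, sample size and accuracy.

The gap is widest in $\ell_p$ geometry with $p>2$. The usual way to limit information there is to treat the problem as Euclidean. This pays for the Euclidean radius $d^{1/2-1/p}$ of the $\ell_p$ ball, although the unconstrained sample complexity is bounded independently of $d$. In this paper we remove that cost and find the full tradeoff.

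### 1.1. Contributions

For a target excess risk $\varepsilon$, let

$$
N=N_p(d,\varepsilon)\triangleq
\begin{cases}
\varepsilon^{-2}, & 1<p\le 2,\\
\min\{\varepsilon^{-p},\ d^{1-2/p}\varepsilon^{-2}\}, & 2<p<\infty .
\end{cases}
\tag{1}
$$

This is the classical sample complexity of SCO. We prove that the optimal mutual information is of order $dN/n$ and the optimal CMI is of order $N\min\{1,d/n\}$ (Theorem 4). In the Euclidean case, the mutual information bound can therefore certify error $\varepsilon$ exactly when $n\gtrsim\sqrt d/\varepsilon^2$.

The main new ingredient is a compression scheme for $p>2$. It encodes each gradient as a vector in a Euclidean unit ball, and discards coordinates that exceed their current range. The discarded coordinates enlarge the ranges used in later rounds. We bound the resulting distortion with no dependence on $d$.

The same learner gives the minimax excess risk under concentrated differential privacy (Theorem 5). For $p>2$ and a constant privacy level, the rate is $(d/n^2)^{1/p}$ throughout $n\le d\le n^2$.

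### 1.2. Related Works

Haghifam et al. (2023) showed that several information-theoretic bounds fail for gradient descent. The lower bound of Livni (2023) covers all learners. It is linear in $d$, but decays as a high power of $n$. Attias et al. (2024) proved a Euclidean CMI lower bound of order $\varepsilon^{-2}$ in dimension at least quadratic in $n$. We show that $d\gtrsim n$ is necessary and sufficient for such a bound. Yueksel (2026) studies a related tradeoff for loss differences, and Sefidgaran et al. (2025) bound the generalization error through a projected and quantized auxiliary model.

For $(\xi,\delta)$-differentially private SCO with $p>2$, the best upper bound we know of is $d^{1/2-1/p}/\sqrt n+d^{1-1/p}/(\xi n)$, up to logarithms (Bassily et al., 2021; Gopi et al., 2023). Voitovych et al. (2025) proved the lower bound

$$
\min\Big\{\frac{d^{1-1/p}}{\xi n},\ \Big(\frac{d}{\xi^2n^2}\Big)^{1/p}\Big\},
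$$

again up to logarithms. They conjectured that its sum with the non-private rate is the optimal risk.

Our upper bound is new for $p>2$ and $d>\varepsilon^{-p}$. In the other regimes it recovers known private rates, and we include the short proof for completeness.

Several tools come from earlier work. Measuring rate by mutual information and distortion by the increase in empirical risk follows Bu et al. (2019). Feldman et al. (2017) split coordinates by magnitude for mean estimation in $\ell_q$. Adaptive clipping appears in Pichapati et al. (2019) and Andrew et al. (2021). We use the standard analysis of follow-the-regularized-leader (McMahan, 2017) and iterative localization (Feldman et al., 2020; Asi et al., 2021). Our lower bound uses the beta-prior fingerprinting identity of Steinke & Ullman (2017), on a block version of the sparse instance of Voitovych et al. (2025).

## 2. Preliminaries

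**Notation:** Fix $p\in(1,\infty)$, and put $q=p/(p-1)$ and $s=\max\{2,p\}$. We write $\|\cdot\|$ for the $\ell_p$ norm and $B_p$ for its unit ball in $\mathbb R^d$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $p$. Information is measured in nats. A centered random variable $X$ has *variance proxy* $\nu$ if $\mathbb E e^{\lambda X}\le e^{\nu\lambda^2/2}$ for all real $\lambda$.

### 2.1. Excess Risk and Information Complexity

A *problem* consists of a compact convex set $\mathcal W\subseteq B_p$, an instance space $\mathcal Z$, and a loss $\ell(w,z)$ that is convex and 1-Lipschitz in $w$ with respect to $\|\cdot\|$. Such a loss has a subgradient of $\ell_q$ norm at most one at every point of $\mathcal W$. We always use such subgradients, and make the usual measurability assumptions.

Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from $\mu$. The population and empirical risks are

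$$
L_\mu(w)\triangleq\mathbb E\,\ell(w,Z),\qquad L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i).
$$

A learner is a randomized map from $S$ to $W\in\mathcal W$. It is *$\varepsilon$-accurate* if $\mathbb E L_\mu(W)-\min_{\mathcal W}L_\mu\le\varepsilon$ for every $\mu$.

To define the CMI, draw $2n$ i.i.d. points $\tilde Z=(Z_i^+,Z_i^-)_{i\le n}$ and independent uniform signs $\sigma\in\{\pm\}^n$. Train on $S=(Z_i^{\sigma_i})_{i\le n}$ and set $\mathrm{CMI}\triangleq I(\sigma;W\mid\tilde Z)$. Note that

$$
\mathrm{CMI}\le I(\sigma,\tilde Z;W)=I(S;W).
\tag{2}
$$

**Definition 1.** The information complexity of SCO is

$$
I^*(d,n,\varepsilon)\triangleq\sup_{\text{problems}}\ \inf_{\varepsilon\text{-accurate learners}}\ \sup_\mu\ I(S;W).
$$

The quantity $\mathrm{CMI}^*(d,n,\varepsilon)$ is defined in the same way, with the CMI in place of $I(S;W)$.

**Lemma 1** (Xu & Raginsky, 2017). *If $f(x,Y)$ is centered with variance proxy $\nu$ for every fixed $x$, then $\mathbb E f(X,Y)\le\sqrt{2\nu I(X;Y)}$.*

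### 2.2. Review of Concentrated Differential Privacy

A learner is *$\rho$-zCDP* if, for any two datasets that differ in one point, the Rényi divergence of every order $\gamma\ge1$ between its output laws is at most $\rho\gamma$.

**Lemma 2** (Bun & Steinke, 2016).

1. *Adding $\mathcal N(0,\nu I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\nu)$-zCDP.*
2. *The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.*
3. *A $\rho$-zCDP learner is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.*
4. *On $n$ independent samples, a $\rho$-zCDP learner has $I(S;W)\le n\rho$.*

For the last item, independence gives $I(S;W)\le\sum_i I(Z_i;W\mid S_{-i})$. Each term is at most $\rho$ by convexity of relative entropy.

## 3. Gradient Compression Limits Information

In this section the dataset $S$ is fixed and has size $m$. The domain $\mathcal W$ is any compact convex set containing $0$, and need not lie in $B_p$. We approximately minimize

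$$
G(w)\triangleq L_S(w)+h(w),
$$

where $h\ge0$ is continuous and convex, does not depend on $S$, and satisfies $h(0)=0$.

### 3.1. Compression Scheme

Fix $\alpha\in(0,1]$, and let $T=\lceil2\alpha^{-s}\rceil$ and $\eta=1/(\alpha T)$. Suppose first that $p>2$. Besides the iterate, the algorithm maintains two vectors $y_t,v_t\in\mathbb R^d$ that record past overflow.

**Algorithm 1.** Set $y_1=v_1=0$. For $t=1,\dots,T$, perform the following steps.

1. **Choose the iterate.** Let $w_t$ minimize over $\mathcal W$ the function
$$
\Phi_t(w)=\psi_t(w)+\eta\sum_{\tau<t}\big(\langle\hat g_\tau,w\rangle+h(w)\big),\qquad
\psi_t(w)=\frac{\|w\|^p}{p}+\frac12\sum_j v_{t,j}^{2-4/p}w_j^2 .
$$
Define the ranges $r_{t,j}=\max\{|w_{t,j}|,\ v_{t,j}^{2/p}\}$.

2. **Encode.** For each sample, take a subgradient $g$ of its loss at $w_t$. Coordinate $j$ *overflows* if $\alpha|g_j|^{q-1}>r_{t,j}$. Encode $g$ as $(c,a)\in\mathbb R^{2d}$, where
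$$
(c_j,a_j)=
\begin{cases}
\big(0,\ |g_j|^{q/2}\big), & \text{if } j\text{ overflows},\\
\big((\alpha/r_{t,j})^{p/2-1}g_j,\ 0\big), & \text{otherwise}.
\end{cases}
$$
If $g_j=r_{t,j}=0$, both entries are zero.

3. **Transmit.** Let $(\bar c_t,\bar a_t)$ be the average of the $m$ messages. Release
$$
(\hat c_t,\hat a_t)=(\bar c_t,\bar a_t)+\mathcal N(0,I_{2d}/d).
$$

4. **Decode.** Coordinatewise, set
$$
\hat g_{t,j}=(r_{t,j}/\alpha)^{p/2-1}\hat c_{t,j},\qquad
y_{t+1}=y_t+\frac{\hat a_t}{\alpha^{p/2}T},\qquad
v_{t+1}=\max\{v_t,y_{t+1}\}.
$$

The output is $\bar w=\frac1T\sum_{t\le T}w_t$.

For $p\le2$ nothing needs to be discarded. We take $\psi_t(w)=\|w\|^2/2$, encode $g$ as $(c,a)=(d^{1/q-1/2}g,\,0)$, and decode $\hat g_t=d^{1/2-1/q}\hat c_t$.

### 3.2. Rate and Distortion

The following theorem bounds both the information released and the loss in the empirical objective. The proofs of Theorems 1–3 and 5 are in the appendices.

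**Theorem 1.** *Algorithm 1 is $(6d\alpha^{-s}/m^2)$-zCDP. There is a constant $K\ge1$, depending only on $p$, such that for every fixed $S$ and every $u\in\mathcal W$,*

$$
\mathbb E\,G(\bar w)-G(u)\le K\alpha\,(1+\|u\|^s).
$$

*For $p>2$ one can take $K=10$.*

The exponent $q/2$ in the overflow message serves two purposes. It maps the $\ell_q$ ball into the Euclidean ball, as in the Mazur map, so overflow is no more expensive to report than the rest of the gradient. It also makes overflow self-limiting: a coordinate is reported only when its range is small, which forces $\langle\bar a_t,v_t\rangle\le\alpha^{p/2}$. Hence $y_t$ stays bounded in mean square. The decoded gradient may be badly biased in a single round, but the average effect of this bias is $O(\alpha)$.

## 4. Tradeoff between Information and Population Risk

Theorem 1 concerns the empirical risk. Its information bound cannot by itself control the generalization error, because we also need the regime $I(S;W)\gg n$. Instead, we apply Algorithm 1 to a sequence of increasingly regularized problems on disjoint parts of the sample. Each output is a lossy version of an exact minimizer that is stable, and the next phase corrects the remaining error.

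**Theorem 2.** *There is a constant $C_p$ with the following property. If $0<\varepsilon\le1/6$ and $n\ge C_pN$, then every problem has an $\varepsilon$-accurate learner that is $(C_p\,dN/n^2)$-zCDP. In particular, for every $\mu$,*

$$
I(S;W)\le C_p\frac{dN}{n}.
$$

The learner accesses the losses through $O(nN)$ subgradient evaluations. No smoothness is required.

## 5. Example: Linear Losses

In this section we show that linear losses already force the information in Theorem 2.

### 5.1. Lower Bounds for Accurate Learners

Let $b=1$ if $p\le2$, and $b=\min\{d,\lfloor(6\varepsilon)^{-p}\rfloor\}$ if $p>2$. Put $k=\lfloor d/b\rfloor$ and $d_0=kb\ge d/2$. We use only the first $d_0$ coordinates, divided into $k$ blocks of size $b$.

An instance is a vector $z\in\{0,\pm1\}^{d_0}$ with exactly one nonzero entry in each block. Define

$$
\mathcal W=d_0^{-1/p}[-1,1]^{d_0},\qquad \ell(w,z)=-k^{-1/q}\langle w,z\rangle .
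\tag{3}
$$

The loss is 1-Lipschitz because $\|z\|_q=k^{1/q}$.

**Theorem 3.** *Let $0<\varepsilon\le1/6$ and $d,n\ge1$. If a learner is $\varepsilon$-accurate for problem (3), then $n\gtrsim N$, and there is a distribution $\mu$ under which*

$$
I(S;W)\gtrsim\frac{dN}{n}\qquad\text{and}\qquad \mathrm{CMI}\gtrsim N\min\Big\{1,\frac dn\Big\}.
$$

**Remark 1.** The domain can also be taken to be all of $B_p$, at the cost of halving $\varepsilon$. Use the loss $\frac12(\ell(w,z)+\operatorname{dist}(w,\mathcal W))$, with distance measured in $\ell_p$. Projecting the output onto $\mathcal W$ then increases neither the risk nor the information.

### 5.2. Information Complexity

Together, Theorems 2 and 3 give our main result.

**Theorem 4.** *For all $d\ge1$, $0<\varepsilon\le1/6$ and $n\ge C_pN$,*

$$
I^*(d,n,\varepsilon)\asymp\frac{dN}{n},\qquad
\mathrm{CMI}^*(d,n,\varepsilon)\asymp N\min\Big\{1,\frac dn\Big\}.
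$$

*Proof.* Theorem 3 gives both lower bounds. Theorem 2 and (2) bound both quantities by $C_pdN/n$. Running the learner of Theorem 2 on only the first $\lceil C_pN\rceil$ samples gives $\mathrm{CMI}\le\lceil C_pN\rceil\ln2$. ∎

The generalization bounds based on these quantities are of order $\sqrt{I(S;W)/n}$ and $\sqrt{\mathrm{CMI}/n}$. We can now say when they reach the target accuracy.

**Corollary 1.** *For $0<\varepsilon\le1/6$, the smallest $n$ with $I^*(d,n,\varepsilon)\le n\varepsilon^2$ is of order $\sqrt{dN}/\varepsilon$. The smallest $n$ with $\mathrm{CMI}^*(d,n,\varepsilon)\le n\varepsilon^2$ is of order $\min\{N/\varepsilon^2,\sqrt{dN}/\varepsilon\}$.*

*Proof.* Solve the bounds of Theorems 3 and 4 for $n$. Both expressions are at least $N$, since $N\varepsilon^2\le d$. Thus the condition $n\ge C_pN$ affects only the constants. ∎

## 6. Optimal Rates for Private Optimization

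Let $\phi$ be the inverse of the map $\varepsilon\mapsto N_p(d,\varepsilon)$, so that $\phi(n)$ is the non-private rate:

$$
\phi(m)=
\begin{cases}
m^{-1/2}, & p\le2,\\
\min\{m^{-1/p},\ d^{1/2-1/p}m^{-1/2}\}, & p>2.
\end{cases}
$$

**Theorem 5.** *For all $d,n\ge1$ and $\rho>0$, the minimax excess risk of $\rho$-zCDP learners, in the worst case over problems, is of order*

$$
\min\big\{1,\ \phi(n)+\phi(\rho n^2/d)\big\}.
$$

Taking $\rho=\xi^2/(9\ln(1/\delta))$ and applying Lemma 2 gives the following.

**Corollary 2.** *Let $p>2$ and $0<\xi\le\ln(1/\delta)$. Every problem has a $(\xi,\delta)$-differentially private learner whose excess risk is at most a constant, depending only on $p$, times*

$$
\min\Big\{\frac1{n^{1/p}},\frac{d^{1/2-1/p}}{\sqrt n}\Big\}
+\min\Big\{\Big(\frac{d\ln(1/\delta)}{\xi^2n^2}\Big)^{1/p},\frac{d^{1-1/p}\sqrt{\ln(1/\delta)}}{\xi n}\Big\}.
$$

This is the rate conjectured by Voitovych et al. (2025), whose conjecture disregards factors of $\ln(1/\delta)$. For example, take $p=4$, $d=n^{3/2}$ and constant $\xi$. The earlier upper bound in Section 1.2 is then vacuous, while Corollary 2 gives $n^{-1/8}$ up to a logarithmic factor.

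## 7. Conclusion

We have determined the mutual information and the CMI required for accurate stochastic convex optimization, for every fixed $p\in(1,\infty)$. An optimal learner retains on the order of $N/n$ nats per parameter. The same learner is minimax optimal under concentrated differential privacy. Our constants are not uniform in $p$, and we do not determine the endpoint $p=1$ or the exact dependence on $\delta$ under approximate privacy. It also remains open whether the upper bound extends to all uniformly convex norms.

## References

- Andrew, G., Thakkar, O., McMahan, H. B., and Ramaswamy, S. Differentially private learning with adaptive clipping. *NeurIPS*, 2021.
- Asi, H., Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. M. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.
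- Ball, K., Carlen, E. A., and Lieb, E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- Bassily, R., Guzmán, C., and Nandi, A. Non-Euclidean differentially private stochastic convex optimization. *COLT*, 2021.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Bu, Y., Gao, W., Zou, S., and Veeravalli, V. V. Information-theoretic understanding of population risk improvement with model compression. arXiv:1901.09421, 2019.
- Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- Feldman, V., Guzmán, C., and Vempala, S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
- Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.
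- Gopi, S., Lee, Y. T., Liu, D., Shen, R., and Tian, K. Private convex optimization in general norms. *SODA*, 2023.
- Haghifam, M., Rodríguez-Gálvez, B., Thobaben, R., Skoglund, M., Roy, D. M., and Dziugaite, G. K. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*, 2023.
- Livni, R. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.
- McMahan, H. B. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017.
- Pichapati, V., Suresh, A. T., Yu, F. X., Reddi, S. J., and Kumar, S. AdaCliP: Adaptive clipping for private SGD. arXiv preprint, 2019.
- Sefidgaran, M., Nadjahi, K., and Zaidi, A. Tighter CMI-based generalization bounds via stochastic projection and quantization. *NeurIPS*, 2025.
- Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.
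- Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- Voitovych, S., Haghifam, M., Attias, I., Dziugaite, G. K., Livni, R., and Roy, D. M. On traceability in $\ell_p$ stochastic convex optimization. *NeurIPS*, 2025.
- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- Yueksel, H. An accuracy-information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

## A. Proof of Theorem 1

Assume first that $p>2$. We use the identities

$$
(q-1)p=q,\qquad (q-1)(p/2-1)=1-q/2 .
$$

**Step 1: Privacy.** If $g_j\ne0$ does not overflow, then $\alpha/r_{t,j}\le|g_j|^{1-q}$, so $|c_j|\le|g_j|^{q/2}$. Every message therefore satisfies

$$
\|(c,a)\|_2^2\le\|g\|_q^q\le1.
$$

The vectors $w_t$ and $r_t$ are functions of the earlier releases. Given those releases, the average message has sensitivity at most $2/m$. By Lemma 2, each round is $(2d/m^2)$-zCDP. The privacy claim follows from $T\le3\alpha^{-s}$.

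Conditionally on the past, we also have $\mathbb E\|\hat c_t\|_2^2\le2$ and $\mathbb E\|\hat a_t\|_2^2\le2$.

**Step 2: Accumulated overflow.** If coordinate $j$ of $g$ overflows, then $v_{t,j}<\alpha^{p/2}|g_j|^{q/2}$, and so $a_jv_{t,j}\le\alpha^{p/2}|g_j|^q$. Since $\bar a_t\ge0$ and $y_t\le v_t$ coordinatewise,

$$
\langle\bar a_t,y_t\rangle\le\langle\bar a_t,v_t\rangle\le\alpha^{p/2}.
$$

Expanding the update of $y_t$ gives

$$
\mathbb E\|y_{t+1}\|_2^2\le\mathbb E\|y_t\|_2^2+\frac2T+\frac{2}{\alpha^pT^2}.
$$

Each coordinate of $y_t$ is a submartingale started at zero, and $v_{T+1}$ is the coordinatewise running maximum. Summing over $t$ and applying Doob's $L^2$ inequality to the positive parts, we obtain

$$
\mathbb E\|y_{T+1}\|_2^2\le3,\qquad \mathbb E\|v_{T+1}\|_2^2\le12 .
\tag{4}
$$

**Step 3: The decoded gradients.** Convexity of $z\mapsto z^{p/2}$ on $[0,\infty)$ implies that, for real $x,x'$,

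$$
\frac{|x'|^p}{p}\ge\frac{|x|^p}{p}+|x|^{p-2}x(x'-x)+\frac12|x|^{p-2}(x'-x)^2 .
$$

Thus the Bregman divergence of $\psi_t$ at $w_t$ is at least $\frac12\sum_jr_{t,j}^{p-2}(w_j-w_{t,j})^2$. Since $\Phi_t-\psi_t$ is convex and $w_t$ minimizes $\Phi_t$, every $w\in\mathcal W$ satisfies

$$
\Phi_t(w)\ge\Phi_t(w_t)+\frac12\sum_jr_{t,j}^{p-2}(w_j-w_{t,j})^2 .
$$

Completing the square in the variables $r_{t,j}^{p/2-1}(w_j-w_{t,j})$ gives

$$
\eta\langle\hat g_t,w-w_t\rangle+\frac12\sum_jr_{t,j}^{p-2}(w_j-w_{t,j})^2\ge-\frac{\eta^2\alpha^{2-p}}2\|\hat c_t\|_2^2 .
$$

Define $\Phi_{T+1}$ and $w_{T+1}$ as in the algorithm. Because $\psi_{t+1}\ge\psi_t$, the last two inequalities at $w=w_{t+1}$ yield

$$
\Phi_{t+1}(w_{t+1})\ge\Phi_t(w_t)+\eta\langle\hat g_t,w_t\rangle+\eta h(w_{t+1})-\frac{\eta^2\alpha^{2-p}}2\|\hat c_t\|_2^2 .
\tag{5}
$$

We have $w_1=0$, so $\Phi_1(w_1)=0$ and $\sum_{t\le T}h(w_{t+1})\ge\sum_{t\le T}h(w_t)$. Sum (5), use $\Phi_{T+1}(w_{T+1})\le\Phi_{T+1}(u)$, and divide by $\eta T=1/\alpha$. This gives

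$$
\mathbb E\,\frac1T\sum_t\big(\langle\hat g_t,w_t-u\rangle+h(w_t)-h(u)\big)
\le\alpha\,\mathbb E\psi_{T+1}(u)+\frac{\alpha^{1-p}}T
\le\alpha(\|u\|^p+7).
\tag{6}
$$

The last step uses (4) and the scalar inequality $v^{2-4/p}x^2\le v^2+|x|^p$.

**Step 4: The discarded coordinates.** If coordinate $j$ of $g$ overflows, then

$$
|g_jw_{t,j}|\le\alpha|g_j|^q,\qquad
|g_ju_j|\le\alpha|g_j|^q+\alpha^{1-p/2}a_j|u_j|^{p/2}.
\tag{7}
$$

The first inequality follows from the definition of overflow. The second is immediate when $|u_j|\le\alpha|g_j|^{q-1}$. Otherwise, multiplying $|g_ju_j|$ by $\big(|u_j|/(\alpha|g_j|^{q-1})\big)^{p/2-1}\ge1$ gives exactly the last term.

Let $\bar g_t$ be the average of the true subgradients. Let $e_t$ be the same average with only the overflowing entries retained. Then $\mathbb E[\hat g_t\mid\text{past}]=\bar g_t-e_t$. Also, $\mathbb E\,\frac1T\sum_t\bar a_t=\alpha^{p/2}\,\mathbb Ey_{T+1}$. Since $u$ is fixed, (7), Cauchy–Schwarz and (4) give

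$$
\mathbb E\,\frac1T\sum_t\langle e_t,w_t-u\rangle
\le2\alpha+\alpha\sum_j|u_j|^{p/2}\,\mathbb Ey_{T+1,j}
\le2\alpha+\sqrt3\,\alpha\|u\|^{p/2}
\le\alpha(3+\|u\|^p).
\tag{8}
$$

By convexity,

$$
G(\bar w)-G(u)\le\frac1T\sum_t\big(\langle\bar g_t,w_t-u\rangle+h(w_t)-h(u)\big).
$$

Adding (6) and (8) proves the theorem with $K=10$.

**The case $p\le2$.** Now $q\ge2$, so $\|c\|_2\le\|g\|_q\le1$ and the privacy argument is unchanged. The decoded gradient is $\hat g_t=\bar g_t+d^{-1/q}\mathcal N(0,I_d)$. It is unbiased and satisfies $\mathbb E\|\hat g_t\|_q^2\le(1+\sqrt q)^2$.

The function $\|w\|^2/2$ is $(p-1)$-strongly convex in $\ell_p$ (Ball et al., 1994). Hence (5) holds with its last term replaced by $-\eta^2\|\hat g_t\|_q^2/(2(p-1))$. Summing as before and using $\eta\le\alpha/2$,

$$
\mathbb EG(\bar w)-G(u)\le\frac\alpha2\|u\|^2+\frac{\alpha(1+\sqrt q)^2}{4(p-1)}.\qquad∎
$$

## B. Proof of Theorem 2

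We first prove the following claim.

**Claim.** *If $0<\alpha\le1/2$ and $n\ge\alpha^{-s}$, there is a $(24d\alpha^{-s}/n^2)$-zCDP learner with excess risk $\lesssim\alpha$.*

**Step 1: Growth and stability.** Clarkson's inequality for $p\ge2$, and the inequality of Ball et al. (1994) for $p\le2$, state that

$$
\Big\|\frac{x+x'}2\Big\|^s+\min\{1,p-1\}\Big\|\frac{x-x'}2\Big\|^s\le\frac{\|x\|^s+\|x'\|^s}2 .
$$

Put $\kappa=2^{1-s}\min\{1,p-1\}$. Let $u$ minimize $G=L_S+\lambda\|\cdot-x_0\|^s$ over $\mathcal W$, where $|S|=m$ and $x_0$ is fixed. Comparing $u$ with $(u+w)/2$ gives

$$
G(w)-G(u)\ge\kappa\lambda\|w-u\|^s\qquad\text{for all }w\in\mathcal W.
\tag{9}
$$

Let $u'$ be the minimizer after one sample is replaced. Adding (9) for the two objectives gives $2\kappa\lambda\|u-u'\|^s\le2\|u-u'\|/m$. So the loss at any instance changes by at most $(\kappa\lambda m)^{-1/(s-1)}$. Uniform stability bounds the expected generalization error (Bousquet & Elisseeff, 2002), and therefore

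$$
\mathbb E[L_\mu(u)-L_S(u)]\le(\kappa\lambda m)^{-1/(s-1)} .
\tag{10}
$$

**Step 2: The learner.** Set $M=\lfloor\log_2(1/\alpha)\rfloor$ and $\Lambda=2^{2s-1}K/\kappa$, and define

$$
\alpha_i=2^i\alpha,\qquad D_i=4^{-i},\qquad \lambda_i=\Lambda\alpha_iD_i^{1-s},\qquad n_i=\lfloor n2^{-i}\rfloor .
$$

For $1\le i\le M$ we have $n2^{-i}\ge2\alpha_i^{-s}\ge2$, and hence $n_i\ge n2^{-i-1}\ge\alpha_i^{-s}$. Take disjoint batches $S_1,\dots,S_M$ of these sizes, and fix any $W_0\in\mathcal W$.

In phase $i$, let

$$
G_i(w)=L_{S_i}(w)+\lambda_i\|w-W_{i-1}\|^s.
$$

Run Algorithm 1 with parameter $\alpha_i$ on the objective $x\mapsto G_i(W_{i-1}+D_ix)/D_i$, over the domain $(\mathcal W-W_{i-1})/D_i$. The rescaled losses remain 1-Lipschitz. Let $W_i$ be the result in the original coordinates. The learner outputs $W_M$.

Each sample is used in at most one phase, and the later phases are post-processing with respect to that sample. By Theorem 1 and $s\ge2$, the privacy parameter is at most

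$$
\max_i\frac{6d\alpha_i^{-s}}{n_i^2}\le\frac{24d\alpha^{-s}}{n^2}.
$$

**Step 3: Population risk.** Let $u_i$ be the exact minimizer of $G_i$, and let $u_0$ minimize $L_\mu$. Given $S_i$ and the earlier phases, $u_i$ is fixed. Theorem 1 and (9) then imply

$$
\kappa\lambda_i\,\mathbb E\|W_i-u_i\|^s\le K\alpha_iD_i+\frac K\Lambda\lambda_i\,\mathbb E\|u_i-W_{i-1}\|^s .
$$

Multiply by $\Lambda/K$ and use $\lambda_{i+1}=2^{2s-1}\lambda_i$ to get

$$
\lambda_{i+1}\mathbb E\|W_i-u_i\|^s\le\Lambda\alpha_iD_i+\lambda_i\mathbb E\|u_i-W_{i-1}\|^s .
\tag{11}
$$

Next, $G_i(u_i)\le G_i(u_{i-1})$, and the pair $(u_{i-1},W_{i-1})$ is independent of $S_i$. Since $\kappa\lambda_in_i\ge(\alpha_iD_i)^{1-s}$, inequality (10) gives

$$
\mathbb EL_\mu(u_i)+\lambda_i\mathbb E\|u_i-W_{i-1}\|^s
\le\mathbb EL_\mu(u_{i-1})+\lambda_i\mathbb E\|u_{i-1}-W_{i-1}\|^s+\alpha_iD_i .
\tag{12}
$$

Define $\Psi_i=\mathbb EL_\mu(u_i)+\lambda_{i+1}\mathbb E\|W_i-u_i\|^s$. By (11) and (12),

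$$
\Psi_i\le\Psi_{i-1}+(\Lambda+1)2^{-i}\alpha.
$$

Also $\Psi_0-L_\mu(u_0)\le2^s\lambda_1\lesssim\alpha$. It follows that $\Psi_M-L_\mu(u_0)\lesssim\alpha$.

Finally, $x\le\lambda x^s+\lambda^{-1/(s-1)}$ for all $x\ge0$ and $\lambda>0$. The Lipschitz property and $\alpha_{M+1}>1$ give

$$
\mathbb EL_\mu(W_M)\le\Psi_M+\lambda_{M+1}^{-1/(s-1)}\le\Psi_M+D_{M+1}\le\Psi_M+\alpha^2 .
$$

This proves the claim.

**Step 4: Choice of parameters.** Taking $\alpha$ to be a small constant multiple of $\varepsilon$ proves the theorem whenever $N=\varepsilon^{-s}$.

In the remaining case, $p>2$ and $N=A^2/\varepsilon^2$ with $A=d^{1/2-1/p}$. Then $\mathcal W/A\subseteq B_2$, and $w\mapsto\ell(Aw,z)/A$ is 1-Lipschitz in $\ell_2$. Apply the case $p=2$ to this problem with target accuracy $\varepsilon/A$.

The bound on $I(S;W)$ follows from Lemma 2. ∎

## C. Proof of Theorem 3

For $\theta\in[-1,1]^{d_0}$, define $\mu_\theta$ as follows. Independently in each block, choose a uniform coordinate $j$ and place there a random sign of mean $\theta_j$. Write $X=d_0^{1/p}W\in[-1,1]^{d_0}$. The excess risk of $W$ under $\mu_\theta$ equals

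$$
\frac{\|\theta\|_1-\langle X,\theta\rangle}{b^{1/p}d_0}.
\tag{13}
$$

Put $\beta=(6\varepsilon b^{1/p})^{-2}$. The choice of $b$ ensures that $\beta\ge1$ and

$$
\beta b=\frac{b^{1-2/p}}{36\varepsilon^2}\gtrsim N.
$$

**Step 1: Accuracy forces correlation.** Draw the $\theta_j$ independently with density proportional to $(1-\theta_j^2)^{\beta-1}$. Then $\mathbb E\theta_j^2=1/(2\beta+1)$ and $\mathbb E\theta_j^4\le3(\mathbb E\theta_j^2)^2$. By Hölder's inequality,

$$
\mathbb E|\theta_j|\ge\frac{(\mathbb E\theta_j^2)^{3/2}}{(\mathbb E\theta_j^4)^{1/2}}\ge\frac1{3\sqrt\beta}.
$$

Accuracy and (13) now give $\mathbb E\langle X,\theta\rangle\ge d_0/(6\sqrt\beta)$.

Define $V(z)_j=z_j-\theta_j|z_j|$ and $U=\sum_iV(Z_i)$. Suppose that coordinate $j$ shows $n_j^+$ positive and $n_j^-$ negative signs in $S$. Conjugacy of the beta prior gives

$$
\mathbb E[\theta_j\mid S]=\frac{n_j^+-n_j^-}{2\beta+n_j^++n_j^-},
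\qquad\text{so}\qquad
\mathbb E[U_j\mid S]=2\beta\,\mathbb E[\theta_j\mid S].
$$

Since $X$ and $\theta$ are independent given $S$, we have $\mathbb E\langle X,U\rangle=2\beta\,\mathbb E\langle X,\theta\rangle$. We may therefore fix $\theta$ such that, under $\mu=\mu_\theta$,

$$
\Gamma\triangleq\mathbb E\langle X,U\rangle\ge\frac{d_0\sqrt\beta}{3}.
\tag{14}
$$

**Step 2: Sample size.** Each $U_j$ is centered and has variance at most $n/b$. Hence $\Gamma\le\mathbb E\|U\|_1\le d_0\sqrt{n/b}$. By (14), $n\ge\beta b/9\gtrsim N$.

**Step 3: Mutual information.** Fix $x\in[-1,1]^{d_0}$. Given the support of $Z$, the variable $\langle x,V(Z)\rangle$ is a sum of $k$ independent centered terms, each in an interval of length at most two. By Hoeffding's lemma it has variance proxy $k$. Thus $\langle x,U\rangle$ has variance proxy $nk$. Lemma 1 and (14) give

$$
I(S;W)\ge\frac{\Gamma^2}{2nk}\ge\frac{d_0\beta b}{18n}\gtrsim\frac{dN}{n}.
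$$

**Step 4: Conditional mutual information.** Let $H$ be the $n\times d_0$ matrix with rows $V(Z_i^+)-V(Z_i^-)$. The unselected points are independent of $X$, and $V(Z)$ is centered. Hence $\Gamma=\mathbb E\langle\sigma,HX\rangle$. Put

$$
Q=\max_{x\in[-1,1]^{d_0}}\|Hx\|_2^2.
$$

By convexity, the maximum is attained on $\{\pm1\}^{d_0}$. Given $\tilde Z$, the variable $\langle\sigma,Hx\rangle$ has variance proxy $Q$ for each fixed $x$ in the cube. Applying Lemma 1 conditionally on $\tilde Z$, and then Cauchy–Schwarz, we get

$$
\Gamma^2\le2\,\mathbb EQ\cdot\mathrm{CMI}.
\tag{15}
$$

For fixed $x$, the entries of $Hx$ are independent and centered, with variance proxy $2k$. Consequently $\mathbb E\exp((Hx)_i^2/(8k))\le\sqrt2$. Summing over the vertices of the cube gives $\mathbb Ee^{Q/(8k)}\le2^{d_0+n/2}$. By Jensen's inequality, $\mathbb EQ\le6k(d_0+n)$. Substituting this and (14) into (15),

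$$
\mathrm{CMI}\ge\frac{\beta b}{108}\cdot\frac{d_0}{d_0+n}\gtrsim N\min\Big\{1,\frac dn\Big\}.\qquad∎
$$

## D. Proof of Theorem 5

Let $m=\min\{n,\rho n^2/d\}$, so that $\phi(m)\asymp\phi(n)+\phi(\rho n^2/d)$. By (1), $N_p(d,\phi(m))=m$, and $N_p(d,t\varepsilon)\le t^{-2}N_p(d,\varepsilon)$ for $t\ge1$.

For the upper bound, take $\varepsilon=C\phi(m)$ with the constant $C$ large enough that $C_pN\le m$. If $\varepsilon\le1/6$, Theorem 2 gives an $\varepsilon$-accurate learner with privacy parameter at most $C_pdN/n^2\le\rho$. If $\varepsilon>1/6$, a constant output suffices, since its excess risk is at most two.

For the lower bound, take $\varepsilon=\min\{1/6,\ c\,\phi(m)\}$ with $0<c\le1$. Then $N\ge m/c^2$. Suppose that a $\rho$-zCDP learner is $\varepsilon$-accurate for problem (3). Theorem 3 and Lemma 2 give

$$
N\lesssim n\qquad\text{and}\qquad \frac{dN}{n}\lesssim I(S;W)\le n\rho.
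$$

Hence $N\lesssim m$. This is a contradiction when $c$ is a sufficiently small constant depending only on $p$. ∎
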